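# Loss factorization, label cleaning and black-box reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine for which losses learning from noisy labels reduces to learning from clean labels. A reduction may select, reweight and relabel the data and retrain many times, but it must treat the learner as a black box and return one of its models. The model class is arbitrary, provided that scores can be scaled down, as those of a neural network can.

Under mild regularity, the answer is given by the factorization of the loss into an even and an odd part. If the even part is constant, one call to the learner is enough. If the odd part is linear, the number of calls does not depend on the model class; for cross-entropy and square loss it is $\Theta(1/\epsilon^2)$ at excess risk $\epsilon$. For every other loss, hinge and exponential included, some classes require a number of calls or examples exponential in the description length of a model. This holds for any number of labels and at any positive noise rate.

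## 1 Introduction

There are two common ways to learn from unreliable labels. *Loss correction* replaces the loss by an unbiased estimate of its clean value [1, 2, 3]. It is statistically sound, but it gives negative weight to some labels, so the training code must be changed and the objective may become unbounded below [4]. *Label cleaning* leaves the learner alone and edits its input: examples are reweighted [5], relabelled [6] or discarded [7], and the model is trained again. It is natural to ask whether the second approach can always achieve what the first one does.

Patrini, Nielsen, Nock and Carioni [8] argued that weak supervision should not need new learning algorithms. For linear and kernel models, they showed that a loss with linear odd part depends on the labels only through the mean operator, and they adapted gradient descent by adding an estimate of that vector to the update. They noted that editing the learner departs from the usual notion of a reduction, and they closed by asking about deep architectures. We settle the question of reductions for general models. In short:

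*Among regular losses, cleaning can replace loss correction for every scalable model class if and only if the even part of the loss is constant or its odd part is linear.*

### 1.1 Contribution and related work

Our main result is a trichotomy for the number of calls to a clean learner (Theorem 4). Its main content is the lower bounds, which cover every adaptive procedure of selection, reweighting and relabelling, with unlimited computation and full knowledge of the noise. They show that the linear-odd condition of [8] is necessary, unless the even part is constant. They also show that cross-entropy, which satisfies the condition, needs $\Omega(1/\epsilon^2)$ calls in the worst case. An algorithm matches this bound.

The closest negative results that we know concern a single run on uncorrected data. Long and Servedio [9] showed that convex potentials fail in that setting. Losses with constant even part succeed [10, 11], and they are the only ones for which symmetric noise preserves the order of all risks [12]. The first case of our trichotomy is essentially this known robustness. These results leave open what can be gained by modifying the data and retraining.

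Our algorithm is assembled from known ideas. Its update is the boosting step used to obtain multiaccurate predictors [13, 14], and it finds update directions by relabelling, as in agnostic boosting [15, 16]. Gopalan et al. [17] observed that multiaccuracy preserves the risks of generalized linear losses; see [18] for recent reductions built on multiaccuracy. We add that on a scalable class the clean learner itself can supply the directions. The lower bounds borrow a partition argument of Montgomery-Smith [19]. The $1/\epsilon^2$ bound is analogous to Freund's bound on the number of rounds of boosting [20].

Section 2 fixes the setting and Section 3 states the trichotomy. Section 4 gives the algorithm, Section 5 the lower bounds, and Section 6 their scope. The longer proofs are in the Appendix.

## 2 Learning setting and background

Labels lie in $[K]=\{1,\dots,K\}$, with $K\ge2$. We write $e_y$ for the basis vectors of $\mathbb R^K$, $u$ for the uniform probability vector and $\|\cdot\|$ for the Euclidean norm. A hypothesis maps observations $x\in\mathcal X$ to scores in
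$$\mathcal V=\Big\{v\in\mathbb R^K:\ \sum\nolimits_y v_y=0,\ \|v\|\le B\Big\}.$$
A loss is a bounded function $l:[K]\times\mathcal V\to\mathbb R$ that is unchanged when the same permutation is applied to the label and to the coordinates of the score. For $K=2$ these are the margin losses. The risk under a distribution $\mathcal D$ on $\mathcal X\times[K]$ is $R_{\mathcal D}(h)=\mathbb E_{\mathcal D}\,l(y,h(x))$. We put $\eta(x)=\mathbb E[e_y\mid x]$.

Instead of $y$ we observe a *weak label* $z$ from a finite set, drawn with known probability $\Gamma(z\mid y)$ independently of $x$. The matrix $\Gamma$ has rank $K$. This covers symmetric and asymmetric noise, complementary labels, and positive-unlabelled data in which positives are marked at random.

A label $y$ is *ambiguous* if no weak label identifies it: whenever $\Gamma(z\mid y)>0$, also $\Gamma(z\mid y')>0$ for some $y'\ne y$. **We assume that some label is ambiguous.** Otherwise rejection sampling produces clean examples. Symmetric noise of any positive rate makes every label ambiguous.

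### 2.1 Background: factorization and loss correction

Following [8], define the even and odd parts of the loss by
$$l_e(v)=\frac1K\sum_y l(y,v),\qquad l_o(y,v)=l(y,v)-l_e(v).$$
The loss is *linear-odd* if $l_o(y,v)=-a\,v_y$ for a constant $a$. Examples are cross-entropy, $\log\sum_j e^{v_j}-v_y$, and square loss, $\|e_y-u-v\|^2$.

Since $\Gamma$ has rank $K$, there is a vector $\hat y=\hat y(z)\in\mathbb R^K$ with $\mathbb E[\hat y\mid y]=e_y$. Adding $(1-\sum_j\hat y_j)u$ keeps this property and makes the coordinates sum to one. Let $M\ge1$ bound $\|\hat y\|$. On $m$ weak examples, the *corrected risk*
$$\hat R(h)=\frac1m\sum_{i=1}^m\sum_y \hat y_{i,y}\;l(y,h(x_i))$$
is an unbiased estimate of $R_{\mathcal D}(h)$. In general some $\hat y_{i,y}$ are negative, so the vectors $\hat y_i$ cannot be passed to a learner as soft labels.

## 3 Reductions and the two parts of a loss

**Definition 1.** A Lipschitz loss is *regular* if:

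1. $l(y,v)=l(y,0)-a\,v_y+o(\|v\|)$ for some $a>0$;
2. $l_e$ is minimized at $0$;
3. either every $l(y,\cdot)$ is convex, or every $l(y,\cdot)$ is $C^2$ near $0$ and the Hessian of $l_e$ at $0$ is nonzero.

We call $l_e$ *quadratic* if $\mu_1\|v\|^2\le l_e(v)-l_e(0)\le\mu_2\|v\|^2$ on $\mathcal V$ for some $\mu_1,\mu_2>0$.

Every convex, classification-calibrated margin loss on $\mathbb R$ restricts to a regular loss, because it has a negative derivative at the origin [21]. Some non-convex losses are regular too, such as generalized cross-entropy [22].

A class is *scalable* if it contains $ch$ whenever it contains $h$ and $c\in[0,1]$. It has *size* at most $N$ if it consists of the multiples of at most $N$ generators. Networks described by $n$ bits, with a free output scale, form a scalable class of size at most $2^n$.

**Definition 2.** A *training set* is a finitely supported probability distribution $w$ on $\mathcal X\times[K]$. Given classes $\mathcal H\subseteq\mathcal F$, an *$\alpha$-learner* is any procedure that answers each training set $w$ with some $f\in\mathcal F$ such that
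$$R_w(f)\le\inf_{h\in\mathcal H}R_w(h)+\alpha.$$
It is *proper* if $\mathcal F=\mathcal H$.

Training sets allow arbitrary example weights and soft labels. An agnostic learner that accepts only ordinary samples gives an $\alpha$-learner, with high probability, by resampling from $w$. The case $\mathcal F\ne\mathcal H$ describes, for instance, a large network trained to compete with smaller ones.

**Definition 3.** A *reduction* receives $m$ independent weak examples, calls the learner on adaptively chosen training sets, and returns one of the answers. It knows $l$, $\Gamma$ and $N$, may evaluate the answers anywhere, and has unlimited computation. It *reaches excess risk $\epsilon$* if, for every $\mathcal D$, all scalable $\mathcal H\subseteq\mathcal F$ with $\mathcal F$ of size at most $N$, and every $\alpha$-learner, its output $f$ satisfies
$$R_{\mathcal D}(f)\le\inf_{h\in\mathcal H}R_{\mathcal D}(h)+\epsilon$$
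with probability at least $2/3$.

Loss correction is the benchmark. For Lipschitz $l$, apply Hoeffding's inequality to the $N$ generators at a grid of $O(M/\epsilon)$ scales. With $m=O(M^2\epsilon^{-2}\log(NM/\epsilon))$ examples, this gives
$$\sup_{f\in\mathcal F}|\hat R(f)-R_{\mathcal D}(f)|\le\epsilon/4 \tag{1}$$
with probability at least $0.9$. Hence few examples suffice whenever $\hat R$ can be minimized. The next theorem says when a clean learner can do the same job. Its constants depend on $l$ and $\Gamma$.

**Theorem 4 (Trichotomy).** *Let $l$ be Lipschitz. There is $\tau>0$ such that the following holds for every small enough $\epsilon$ and all large enough $N$.*

1. *If $l_e$ is constant, one call and $O(\epsilon^{-2}\log(N/\epsilon))$ examples suffice to reach excess risk $\epsilon$.*
2. *Let $l$ be regular and linear-odd, with $l_e$ not constant. Then $O_\epsilon(1)$ calls and $O_\epsilon(\log N)$ examples suffice. If $l_e$ is quadratic, $O(\epsilon^{-2})$ calls and $O(\epsilon^{-2}\log(N/\epsilon))$ examples suffice. Moreover, $\Omega(\epsilon^{-2})$ calls are necessary, even with $N^\tau$ examples.*
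3. *Let $l$ be regular and not linear-odd, with $l_e$ not constant. Then no reduction with at most $N^\tau$ calls and $N^\tau$ examples reaches excess risk $\epsilon$.*

*The upper bounds hold for a tolerance $\alpha>0$ independent of $N$. The lower bounds hold even for $\alpha=N^{-\tau}$.*

*Proof.* Put $\lambda=1/(K(M+1))$. The vectors $u+\lambda(\hat y_i-u)$ are probability vectors. Used as soft labels, they give a training set whose risk is $(1-\lambda)l_e+\lambda\hat R$ when $l_e$ is constant. An answer with tolerance $\lambda\epsilon/2$ is therefore within $\epsilon/2$ of $\inf_{\mathcal H}\hat R$, and (1) gives part 1. Part 2 is Theorems 5 and 7, and part 3 is Theorem 6. ∎

| loss | even part | odd part | calls |
|---|---|---|---|
| sigmoid, mean absolute error | constant | nonlinear | $1$ |
| unhinged | constant | linear | $1$ |
| logistic, cross-entropy, square, Matsushita | quadratic | linear | $\Theta(\epsilon^{-2})$ |
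| hinge, squared hinge, exponential, generalized cross-entropy | not constant | nonlinear | $N^{\Omega(1)}$ |

*Table 1: Worst-case number of calls, given at most $N^\tau$ examples. For the hinge losses, the range of margins extends beyond $1$. Generalized cross-entropy has exponent in $(0,1)$.*

## 4 Relabelling with linear-odd losses

For sequences of vectors indexed by the sample, write $\langle p,q\rangle_m=\frac1m\sum_i\langle p_i,q_i\rangle$, with norm $\|\cdot\|_m$. A hypothesis $f$ stands for the sequence $(f(x_i))_i$. Let $R_\pi$ be the risk on the sample with soft labels $\pi_1,\dots,\pi_m$. For a linear-odd loss,
$$R_\pi(f)-\hat R(f)=a\,\langle\hat y-\pi,f\rangle_m. \tag{2}$$

We therefore look for valid soft labels whose residual $\hat y-\pi$ is nearly orthogonal to the class. For linear models, this means matching the mean operator. For general models, the learner can test the condition. Near the origin the even part is flat to first order, so a scaled-down hypothesis beats the zero hypothesis as soon as it correlates with the labels. We put the residual in the place of the labels and train.

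> **Algorithm 1: Relabelling**
>
> **Input:** weak examples $(x_i,\hat y_i)_{i\le m}$; a learner; a threshold $r>0$.
>
> Set $\pi_i\leftarrow u$ for all $i$, and $\lambda\leftarrow1/(K(M+1))$. Repeat:
>
> 1. Train on the soft labels $u+\lambda(\hat y-\pi)$, $\ u-\lambda(\hat y-\pi)$ and $\pi$. Call the answers $f_+$, $f_-$ and $f_0$.
> 2. If all three satisfy $|\langle\hat y-\pi,f\rangle_m|\le r\|f\|_m$, **output** $f_0$.
> 3. Otherwise take an answer $f$ that does not. Replace each $\pi_i$ by the Euclidean projection on the probability simplex of
> $$\pi_i+\frac{\langle\hat y-\pi,f\rangle_m}{2\|f\|_m^2}\,f(x_i).$$

**Theorem 5.** *Let $l$ be regular and linear-odd, and let $\epsilon$ be small enough. There are $r,\alpha>0$, depending only on $l$, $M$ and $\epsilon$, with the following property. Given $m=O(M^2r^{-2}\log(NM/r))$ examples, with probability at least $2/3$ Algorithm 1 stops after at most $3+12/r^2$ calls, and*
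$$R_{\mathcal D}(f_0)\le\inf_{h\in\mathcal H}R_{\mathcal D}(h)+\epsilon,\qquad \sup_{h\in\mathcal H}|R_\pi(h)-R_{\mathcal D}(h)|\le\epsilon.$$
*If $l_e$ is quadratic, one can take $r=\Theta(\epsilon)$ and $\alpha=\Theta(\epsilon^2/M^2)$, with constants depending only on $l$.*

(Proof in A.1.) In the quadratic case the sample size has the same order as in (1), and the number of calls does not depend on the noise level. The second inequality says that the final labels preserve the clean risk of every model in $\mathcal H$. They can therefore be reused with any regularizer or constraint.

## 5 What cleaning cannot do

**Theorem 6.** *Let $l$ be regular and not linear-odd, with $l_e$ not constant. There are $\epsilon_0,\tau>0$ such that, for $\epsilon\le\epsilon_0$ and $N$ large enough, no reduction with at most $N^\tau$ calls and examples reaches excess risk $\epsilon$. This holds even for proper $N^{-\tau}$-learners.*

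(Proof in A.3.) The class contains one good hypothesis $h^*$ and many decoys. The scores of $h^*$ are random, with a law that lowers the loss by $\delta$ on points whose true label is the ambiguous one. A reduction can identify such points with confidence at most $\kappa<1$. On any training set it builds, the expected gain of $h^*$ is thus at most $\kappa\delta$. The decoys ignore the labels and gain slightly more than this, so the learner prefers them.

The difficulty is to hide the small multiples of $h^*$, which Algorithm 1 exploits. When the odd part is nonlinear, the gain can be produced without changing the mean score. The multiples of $h^*$ then have no first-order advantage, and a second family of decoys covers them. For a linear-odd loss this step is impossible.

### 5.1 Cross-entropy needs many calls

For a linear-odd loss we cover the small multiples of $h^*$ by decoys that do depend on the labels. Each call then leaks a little information, and $h^*$ stays hidden until the leaks add up.

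**Theorem 7.** *Let $l$ be regular and linear-odd, with $l_e$ not constant. There are $\epsilon_0,\tau>0$ such that, for $\epsilon\le\epsilon_0$ and $N$ large enough, no reduction with at most $\tau/\epsilon^2$ calls and $N^\tau$ examples reaches excess risk $\epsilon$. This holds even for $N^{-\tau}$-learners.*

(Proof in A.4.) Thus no fixed number of stages of cleaning and retraining is consistent for all learners, even with logistic loss.

### 5.2 Scalability is needed

**Theorem 8.** *Let $l$ be any loss with $l_o\not\equiv0$. In Definition 3, replace scalable classes by arbitrary classes of at most $N$ hypotheses.*

1. *If $l_e$ is constant, one call suffices. Otherwise the conclusion of Theorem 6 holds, even for exact proper learners.*
2. *Suppose that $l$ is regular, that $l_e(v)>l_e(0)$ for $v\neq0$, and that every label is ambiguous. Then this lower bound holds even if the reduction may output any function $\mathcal X\to\mathcal V$.*

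(Proof in A.5.) The second part applies to cross-entropy under symmetric noise of any positive rate.

## 6 Discussion and conclusion

**Negative weights.** By (1), a single call to a learner that accepts signed weights solves every instance above from $O_\epsilon(\log N)$ examples. Theorem 6 is therefore an exponential separation between signed and nonnegative weights. Theorem 5 shows that, for linear-odd losses, negative weights can be traded for repeated training.

**Deep architectures.** For a nonlinear class, the mean operator of [8] becomes the functional $h\mapsto\mathbb E\langle e_y,h(x)\rangle$, which need not have a low-dimensional representation. Algorithm 1 represents it approximately by soft labels, using only the training routine of the architecture. Its proof uses nothing about the supervision beyond $\mathbb E[\hat y\mid x]=\eta(x)$ and the normalization and bound on $\hat y$.

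**Scope.** The lower bounds concern black-box access and classes built for the purpose. They do not say that a particular architecture is hard. Theorems 6 and 7 require the final model to come from the learner, so they do not cover ensembles outside its class. The learner in Theorem 7 is improper and varies from call to call; we do not know whether proper learners allow fewer calls. On scalable classes, we have not classified irregular losses such as the perceptron loss.

The paper [8] presented constant even part and linear odd part as two sources of noise robustness. Among regular losses, they are the only two conditions under which a clean learner can always be reused unchanged.

## Appendix A: Proofs

### A.1 Proof of Theorem 5

**Parameters.** Put $\xi=\epsilon/(8a)$ and $\psi(t)=\max_{\|v\|\le t}l_e(v)-l_e(0)$. Averaging condition 1 of Definition 1 over $y$ gives $\psi(t)=o(t)$. Hence there are $c\in(0,1]$ and $\gamma>0$ with
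$$a\lambda c\,\xi-\psi(cB)\ge\gamma. \tag{3}$$
Set $\alpha=\gamma/3$ and $r=\gamma/(2a\lambda B)$.

In the quadratic case, choose instead
$$c=\frac{a\lambda\xi}{2\mu_2B^2},\qquad \gamma=\frac{(a\lambda\xi)^2}{4\mu_2B^2},\qquad \alpha=\frac\gamma3,\qquad r=\frac\xi B\sqrt{\frac{\mu_1}{2\mu_2}}.$$
Then $c\le1$ for small $\epsilon$, and (3) holds. In both cases $rB\le\xi$ and $\alpha\le\epsilon/4$. The labels in step 1 are probability vectors, because the coordinates of $\hat y_i-\pi_i$ sum to zero and have absolute value at most $M+1$.

**Sampling.** Fix the observations and a generator $g$ of $\mathcal F$. The variables $\langle\hat y_i,g(x_i)\rangle$ are independent and bounded by $M\|g(x_i)\|$. By Hoeffding's inequality,
$$|\langle\hat y-\eta,g\rangle_m|\le\tfrac r2\|g\|_m \tag{4}$$
fails with probability at most $2\exp(-mr^2/(8M^2))$. Inequality (4) is invariant under scaling. For the stated $m$, both (1) and (4) therefore hold on all of $\mathcal F$ with probability at least $2/3$. Assume that they do.

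**Number of calls.** At an update put $\rho=\langle\hat y-\pi,f\rangle_m$, so that $|\rho|>r\|f\|_m$. By (4), $\rho\,\langle\eta-\pi,f\rangle_m\ge\rho^2/2$. Projection on the simplex does not increase the distance to $\eta(x_i)$. The new labels $\pi'$ thus satisfy
$$\|\eta-\pi'\|_m^2\le\|\eta-\pi\|_m^2-\frac{\rho^2}{2\|f\|_m^2}+\frac{\rho^2}{4\|f\|_m^2}\le\|\eta-\pi\|_m^2-\frac{r^2}4.$$
Initially $\|\eta-u\|_m^2\le1$, so there are at most $4/r^2$ updates.

**Accuracy.** In the last round, the risks of the first two training sets, less $l_e(0)$, are
$$J_\pm(f)=\frac1m\sum_i\big(l_e(f(x_i))-l_e(0)\big)\mp a\lambda\langle\hat y-\pi,f\rangle_m.$$
The stopping rule gives $J_\pm(f_\pm)\ge-a\lambda rB=-\gamma/2$ in the general case. In the quadratic case it gives
$$J_\pm(f_\pm)\ge\mu_1\|f_\pm\|_m^2-a\lambda r\|f_\pm\|_m\ge-\frac{(a\lambda r)^2}{4\mu_1}=-\frac\gamma2.$$
The learner's guarantee now implies $\inf_{\mathcal H}J_\pm>-\gamma$. If some $h\in\mathcal H$ had $\pm\langle\hat y-\pi,h\rangle_m\ge\xi$, then $ch\in\mathcal H$ would have $J_\pm(ch)\le-\gamma$ by (3). Hence $|\langle\hat y-\pi,h\rangle_m|\le\xi$ on $\mathcal H$. The same holds for $f_0$, by the stopping rule.

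By (2), $|R_\pi-\hat R|\le\epsilon/8$ on $\mathcal H\cup\{f_0\}$. Consequently
$$\hat R(f_0)\le\inf_{\mathcal H}\hat R+\alpha+\epsilon/4\le\inf_{\mathcal H}\hat R+\epsilon/2.$$
Both claims follow from (1). ∎

### A.2 Two helper lemmas

All measures on $\mathcal V$ below have finite support, and $[v]$ is the unit mass at $v$. A signed measure is *balanced* if its total mass is zero. It is *centred* if it is balanced and $\int v\,d\omega=0$. Write
$$L_y(\omega,c)=\int l(y,cv)\,d\omega(v).$$

**Lemma 9.** *Suppose that $l_e$ is not constant.*

1. *If $l_o\not\equiv0$, every vector of $\mathbb R^K$ equals $(L_y(\omega,1))_y$ for some balanced $\omega$.*
2. *If $l$ is regular and not linear-odd, $\omega$ can be taken centred.*
3. *If $l$ is regular and $\omega$ is centred, there is a balanced $\omega''$ with $L_y(\omega'',c)\le-|L_y(\omega,c)|$ for all $y$ and all $c\in[0,1]$.*

*Proof.* In parts 1 and 2, the attainable vectors form a subspace of $\mathbb R^K$ invariant under permutations. Such a subspace is $\{0\}$, $\mathbb Ru$, $u^\perp$ or $\mathbb R^K$. A function is annihilated by all balanced measures exactly when it is constant, and by all centred measures exactly when it is affine.

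If the subspace lies in $u^\perp$, then $l_e$ is affine. Being invariant under permutations, it is then constant, which is excluded. If the subspace lies in $\mathbb Ru$, then each $l_o(y,\cdot)$ is constant in part 1 and affine in part 2. Since $l_o(y,0)=0$, this means $l_o\equiv0$ in part 1 and $l_o(y,v)=-av_y$ in part 2. Both are excluded.

For part 3, put $d(v)=l_e(v)-l_e(0)\ge0$, and let $O_v$ be the law of a uniformly random permutation of $v$. Invariance of the loss gives
$$L_y([0]-O_v,\,c)=-d(cv)\quad\text{for every }y.$$
Let $E(y,v)=l(y,v)-l(y,0)+av_y$. Since $\omega$ is centred, $L_y(\omega,c)=\int E(y,cv)\,d\omega(v)$.

In the convex case, $E\ge0$ and $\sum_yE(y,v)=Kd(v)$, so $0\le E(y,v)\le Kd(v)$. Take $\omega''=K\sum_v|\omega(v)|\,([0]-O_v)$.

In the $C^2$ case, $|E(y,v)|=O(\|v\|^2)$ on $\mathcal V$, so $|L_y(\omega,c)|=O(c^2)$. The Hessian of $l_e$ at $0$ is positive semidefinite and nonzero. Hence there is a small $v_1$ such that $d(cv_1)/c^2$ is bounded below by a positive constant on $(0,1]$. Take a large multiple of $[0]-O_{v_1}$. ∎

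The next lemma turns an advantage in expectation into an advantage on an actual training set. It allows arbitrary weights, including weights concentrated on a few points. For a law $Q$ and a function $\phi$, write $Q\phi=\int\phi\,dQ$.

**Lemma 10.** *For every $\beta>0$ there are an integer $C_1$ and $\tau_1>0$ with the following property. Let $V_0$ and $\mathcal X$ be finite, with $|\mathcal X|\ge n$. Let $(Z_x,Q_x)_{x\in\mathcal X}$ be independent pairs, where $Z_x\in V_0$ and $Q_x$ is a possibly random law on $V_0$. Suppose that $\mathbb P(Z_x=v)\ge\beta$ and $Q_x(v)\ge\beta$ for all $v$. Let $\phi_x:V_0\to\mathbb R$ satisfy*
$$\mathbb E[Q_x\phi_x]\le\mathbb E\,\phi_x(Z_x)\quad\text{for all }x.$$
*Then, with probability at least $1-2e^{-\tau_1n}$, the product law $Q=\bigotimes_xQ_x$ gives mass at least $2^{-C_1n}$ to*
$$\Big\{g\in V_0^{\mathcal X}:\ \sum\nolimits_x\phi_x(g(x))\le\sum\nolimits_x\phi_x(Z_x)\Big\}. \tag{5}$$

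*Proof.* Let $r_x=\max\phi_x-\min\phi_x$. For $J\subseteq\mathcal X$ and $g\sim Q$, put
$$S_J^2=\sum_{x\in J}r_x^2,\qquad Y_J=\sum_{x\in J}\big(\phi_x(g(x))-Q_x\phi_x\big).$$
For fixed $Q$, the variable $Y_J$ has mean zero and satisfies $\beta S_J^2/2\le\mathbb EY_J^2\le S_J^2$ and $\mathbb EY_J^4\le3S_J^4$. If $S_J>0$, Hölder's inequality gives $\mathbb E|Y_J|\ge(\mathbb EY_J^2)^{3/2}/(\mathbb EY_J^4)^{1/2}$. The negative part of $Y_J$ has mean $\mathbb E|Y_J|/2$. Applying the Paley–Zygmund inequality to it, we obtain $\beta'>0$, depending only on $\beta$, such that
$$Q\big(Y_J\le-\beta'S_J\big)\ge\beta'. \tag{6}$$
This also holds when $S_J=0$.

Let $I$ consist of $n$ points with the largest $r_x$. Put $r=\min_{x\in I}r_x$, $S=S_{\mathcal X\setminus I}$ and $\beta''=\min(\beta/4,\beta'/2)$. By the Chernoff and Hoeffding inequalities, the following two events hold together with probability at least $1-e^{-\beta n/8}-e^{-\beta''^2n/2}$:

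- at least $\beta n/2$ points of $I$ have $\phi_x(Z_x)=\max\phi_x$;
- $\sum_{x\notin I}(Q_x\phi_x-\phi_x(Z_x))\le\beta''\sqrt n\,S$.

Assume both, and draw $g\sim Q$. With probability at least $\beta^n$, $g(x)$ minimizes $\phi_x$ at every $x\in I$. In that event,
$$\sum_x\big(\phi_x(g(x))-\phi_x(Z_x)\big)\le-\frac{\beta nr}2+Y_{\mathcal X\setminus I}+\beta''\sqrt n\,S. \tag{7}$$

If $S\le2\sqrt n\,r$, the right side of (7) is at most $Y_{\mathcal X\setminus I}$. By (6), this is nonpositive with probability at least $\beta'$.

Otherwise $r_x^2<S^2/(4n)$ for all $x\notin I$. We can then greedily partition $\mathcal X\setminus I$ into $n$ sets $J$, each with $S_J^2\ge S^2/(2n)$. By (6) and independence, $Y_{\mathcal X\setminus I}\le-\beta'\sqrt{n/2}\,S$ with probability at least $\beta'^n$. The right side of (7) is again nonpositive.

In both cases the set (5) has mass at least $(\beta\beta')^n$. ∎

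We combine this with the $\varepsilon$-net theorem [23]. For a family of sets of VC dimension $d$, an independent sample of size $O(q^{-1}(d\log(1/q)+\log(1/q')))$ meets every set of mass at least $q$, with probability at least $1-q'$.

Take $|\mathcal X|=2^n$. Sets of the form (5) are halfspaces in dimension $|V_0|2^n$. Call a sample of $2^{(C_1+2)n}$ independent draws from $Q$ a *pool*. For large $n$, with probability at least $1-2^{-n}$, a pool meets every such halfspace of mass at least $2^{-C_1n}$. We then call it *rich*.

### A.3 Proof of Theorem 6

**Constants.** Say that label $1$ is ambiguous. By Lemma 9, choose a centred $\omega$ and a balanced $\omega'$ with
$$L_y(\omega,1)=-\mathbf 1\{y=1\},\qquad L_y(\omega',1)=-1\quad\text{for all }y,$$
and take $\omega''$ as in its third part. Fix a positive, non-uniform probability vector $p$. Put
$$\kappa=\max_z\frac{4p_1\Gamma(z\mid1)}{4p_1\Gamma(z\mid1)+\sum_{y\ne1}p_y\Gamma(z\mid y)},\qquad \zeta=\frac{p_1(1-\kappa)}4,$$
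where $z$ ranges over the weak labels that can occur. Ambiguity gives $\kappa<1$. Under the prior $p$, the number $\kappa$ bounds the posterior probability of label $1$ given a weak label. It still does so given further independent evidence of likelihood ratio at most $4$, which we need in A.4.

By continuity there is $c_0\in(0,1)$ such that
$$t\,L_y(\omega,c)+\zeta L_y(\omega',c)\le0\qquad\text{for all }y,\ t\in[0,1],\ c\in[c_0,1]. \tag{8}$$

For a law $\nu$, put $R(\nu,c)=\sum_yp_yL_y(\nu,c)$. The function $t\mapsto\sum_yp_y\,l(y,t(p-u))$ has derivative $-a\|p-u\|^2<0$ at zero. It is convex or $C^1$ near zero, so its slopes stay below a negative constant on some interval $[0,t_0]$. Let $v_0=t_0(p-u)$, and let $V_0$ consist of $v_0$ and the atoms of $\omega,\omega',\omega''$.

Choose $\nu$ with full support on $V_0$ and with mass close enough to one at $v_0$. Since $l$ is Lipschitz, there are $\beta,s,\delta_0>0$ such that, whenever $|t_1|,|t_2|,|t_3|\le\delta_0$, the law
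$$\nu'=\nu+t_1\omega+t_2\omega'+t_3\omega''$$
gives mass at least $\beta$ to each point of $V_0$, and $R(\nu',\cdot)$ has slopes at most $-s$ on $[0,1]$. All these constants depend only on $l$ and $\Gamma$. Finally, put $\delta=\epsilon/\zeta$, and take $\epsilon$ small enough that $\delta\le\delta_0/2$.

**A random instance.** Let $n=\lfloor\log_2N/(C_1+3)\rfloor$. Let $\mathcal X$ have $2^n$ points, with the uniform distribution. Draw the labels $y(x)$ independently from $p$; they define $\mathcal D$. Put $\theta(x)=\mathbf 1\{y(x)=1\}$, and draw independently
$$h^*(x)\sim\nu+\delta\,\theta(x)\,\omega.$$
Independently of all this, draw pools $G_1$ and $G_2$ from the product laws with marginals
$$\nu_1=\nu+\kappa\delta\,\omega+\zeta\delta\,\omega',\qquad \nu_2=\nu+\delta\,\omega''.$$
The *decoys* are the functions $cg$ with $g\in G_1$ and $c\in[0,1]$, or with $g\in G_2$ and $c\in[0,c_0]$. Let $\mathcal H=\mathcal F$ consist of the decoys and of $ch^*$ for $c\in[0,1]$. This class is scalable, of size at most $N$.

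The learner returns a decoy of least training risk whenever that is a valid answer with tolerance $\alpha=N^{-\tau}$. Ties are broken by a fixed rule. Otherwise it returns the best multiple of $h^*$. It is a proper $\alpha$-learner for every outcome of the draws.

**Every decoy has excess risk.** Taking expectations over the instance,
$$\mathbb E\,R_{\mathcal D}(h^*)=R(\nu,1)-\delta\,\mathbb P(\theta(x)=1)\le R(\nu,1)-\delta(p_1-\zeta). \tag{9}$$
The slack $\zeta$ is kept for A.4. A decoy from $G_1$ has expected risk at least
$$R(\nu_1,1)=R(\nu,1)-\kappa\delta p_1-\zeta\delta.$$
A decoy from $G_2$ has expected risk at least $R(\nu,1)+s(1-c_0)-O(\delta)$, which exceeds $R(\nu,1)$ for small $\epsilon$. Thus every decoy is worse than $h^*$, in expectation, by at least
$$\delta\big(p_1(1-\kappa)-2\zeta\big)=2\epsilon.$$

For each generator and each scale, the risk is an average of $2^n$ independent bounded variables. Apply Hoeffding's inequality to the $2^{O(n)}$ generators at a grid of $O(1/\epsilon)$ scales. With probability $1-o(1)$, all risks are within $\epsilon/3$ of their expectations. Every decoy then has excess risk greater than $\epsilon$.

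**The reduction receives only decoys.** Except with probability $m^2/2^n$, the sampled observations are distinct. We may therefore draw one weak label $z(x)$ for each $x\in\mathcal X$ and read the examples from this table.

Consider the *ideal run*, in which every call is answered by the best decoy. Let $\mathcal K$ consist of the whole table $z$, the sampled observations, the reduction's random bits and the pools. Each training set $w$ of the ideal run is determined by $\mathcal K$. Given $\mathcal K$, the scores $h^*(x)$ are independent, with laws
$$P_x=\nu+\delta\,\bar\theta(x)\,\omega,\qquad \bar\theta(x)=\mathbb E[\theta(x)\mid\mathcal K]\in[0,\kappa].$$
For every $x$ and $y$, inequality (8) and Lemma 9 give
$$L_y(\nu_1,c)-L_y(P_x,c)=\delta\big[(\kappa-\bar\theta(x))L_y(\omega,c)+\zeta L_y(\omega',c)\big]\le0\quad\text{for }c\ge c_0, \tag{10}$$
$$L_y(\nu_2,c)-L_y(P_x,c)=\delta\big[L_y(\omega'',c)-\bar\theta(x)L_y(\omega,c)\big]\le0\quad\text{for }c<c_0. \tag{11}$$

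Fix a call and a scale $c$, and put $\phi_x(v)=\sum_yw(x,y)\,l(y,cv)$. Take $Z_x=h^*(x)$, with $Q_x=\nu_1$ if $c\ge c_0$ and $Q_x=\nu_2$ otherwise. Because the weights $w(x,y)$ are nonnegative, (10) and (11) imply the hypothesis of Lemma 10, conditionally on $\mathcal K$. So if the pools are rich, then except with probability $2e^{-\tau_1n}$ some decoy $cg$ has $R_w(cg)\le R_w(ch^*)$.

The function $c\mapsto R_w(ch^*)$ is Lipschitz, uniformly in $w$. It is therefore enough to check a grid of $O(1/\alpha)$ scales. By a union bound, the best decoy is a valid answer at every call, except with probability $O(N^{2\tau}e^{-\tau_1n})+o(1)$. For small $\tau$, both this quantity and $m^2/2^n$ tend to zero.

With probability $1-o(1)$, the real run thus equals the ideal run, and its output has excess risk greater than $\epsilon$. By averaging, there is a fixed instance on which the reduction succeeds with probability $o(1)$. ∎

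### A.4 Proof of Theorem 7

Choose the constants as in A.3, now taking $\omega$ and $\omega'$ from the first part of Lemma 9, and $\omega''=0$. Since $\omega$ need not be centred, we lose (11). We replace $G_2$ by a new pool for each call. Put
$$\sigma=\delta/\delta_0\le1/2,\qquad T=\lfloor\zeta/(6\sigma^2)\rfloor=\Theta(\epsilon^{-2}),$$
and consider a reduction that makes at most $T$ calls.

**Signs.** Given the labels, draw independent signs $b_1(x),\dots,b_T(x)\in\{-1,1\}$, each with mean $\sigma\,\mathbf 1\{y(x)=1\}$. The likelihood ratio of the first $t$ signs, for label $1$ against any other label, is
$$\Lambda_t(x)=\prod_{j\le t}(1+\sigma b_j(x)).$$
Call $x$ *active at time $t$* if $\Lambda_j(x)\le2$ for all $j\le t$. Redefine
$$\theta(x)=\mathbf 1\{y(x)=1\text{ and }x\text{ is active at time }T\},$$
and draw $h^*$ as before.

Given $y(x)=1$, the process $\Lambda_t$ is a submartingale started at $1$. Doob's inequality gives
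$$\mathbb P\Big(\max_{t\le T}\Lambda_t>2\ \Big|\ y(x)=1\Big)\le\mathbb E\big[(\Lambda_T-1)^2\mid y(x)=1\big]\le(1+3\sigma^2)^T-1\le\zeta.$$
Hence (9) still holds.

**Pools.** At call $t$, we reveal $b_t(x)$ for every $x$ that is active at time $t-1$. Let $q_t(x)$ be the probability that $x$ is active at time $T$, given $y(x)=1$ and the signs revealed before call $t$. It is zero if $x$ is already inactive. Draw a pool $G^{(t)}$ from the product of the laws
$$Q^{(t)}_x=\nu+\delta_0\,q_t(x)\,b_t(x)\,\omega.$$
These laws depend only on signs revealed up to call $t$.

The decoys are now the multiples of $G_1$ with $c\le1$ and the multiples of the pools $G^{(t)}$ with $c\le c_0$. Let $\mathcal H=\{ch^*:c\in[0,1]\}$, and let $\mathcal F$ consist of $\mathcal H$ and the decoys. Its size is at most $N$ for large $N$. At call $t$, the learner returns the best decoy from $G_1$ and $G^{(t)}$ if that answer is valid. Otherwise it returns the best multiple of $h^*$.

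The expected risk of $cg$, for $g\in G^{(t)}$, is
$$R(\nu,c)+\delta\,\mathbb E\big[q_t(x)\mathbf 1\{y(x)=1\}\big]L_1(\omega,c)=R(\nu,c)+O(\delta).$$
The pairs $(y(x),g(x))$ are still independent over $x$. As in A.3, with probability $1-o(1)$ every decoy has excess risk greater than $\epsilon$.

**The ideal run.** Let $\mathcal K_t$ consist of the table $z$, the sampled observations, the reduction's random bits, $G_1$, and the signs and pools revealed before call $t$. It determines the $t$-th training set. Given $\mathcal K_t$, the pairs $(h^*(x),Q_x^{(t)})$ are independent over $x$. Indeed, we have conditioned on a separate observation at each point, and on pools generated from those observations with fresh randomness.

The revealed signs at any point have likelihood ratio at most $2(1+\sigma)\le4$. Therefore $\bar\theta(x)=\mathbb E[\theta(x)\mid\mathcal K_t]\le\kappa$, and (10) holds. Moreover,
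$$\mathbb E\big[Q_x^{(t)}\mid\mathcal K_t\big]=\nu+\delta_0\sigma\,q_t(x)\,\mathbb P(y(x)=1\mid\mathcal K_t)\,\omega=\nu+\delta\,\bar\theta(x)\,\omega.$$
This is the conditional law of $h^*(x)$. For $c<c_0$, the hypothesis of Lemma 10 thus holds with equality for $Q_x=Q_x^{(t)}$. All $T+1$ pools are rich with probability $1-o(1)$, and the union bound of A.3 shows that the reduction receives only decoys. ∎

### A.5 Proof of Theorem 8

**Part 1.** The upper bound is the first part of Theorem 4. No grid of scales is needed, so boundedness of $l$ suffices.

For the lower bound, take a balanced $\omega$ with $L_y(\omega,1)=-\mathbf 1\{y=1\}$ from Lemma 9. Let $\nu$ be uniform on its atoms, let $p=u$, and define $\kappa$ as in A.3. Choose $\delta>0$ so that $\nu+\delta\omega$ has full support on these atoms. Draw
$$h^*(x)\sim\nu+\delta\,\mathbf 1\{y(x)=1\}\,\omega,$$
and draw one pool with marginals $\nu+\kappa\delta\omega$. The class consists of $h^*$ and the pool.

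The expected risk of a pool member exceeds that of $h^*$ by $\delta(1-\kappa)/K$. Inequality (10) holds at $c=1$ without the term in $\omega'$. The argument of A.3 applies at this single scale, and it allows $\alpha=0$.

**Part 2.** Use the uniform prior, and let $\kappa<1$ be the largest posterior probability of any label given any weak label. Put $v^{(y)}=t(e_y-u)$ and
$$d=l_e(v^{(1)})-l_e(0),\qquad b=-l_o(1,v^{(1)}).$$
We have $0<d=o(t)$ and $b=at(1-1/K)+o(t)$, so $d<b$ for small $t>0$. By invariance, $l_o(y',v^{(y)})$ equals $-b$ if $y'=y$, and $b/(K-1)$ otherwise.

Choose $q\in(0,1)$ with $\kappa qb<d<qb$. Let $h^*(x)=v^{(y(x))}$ with probability $q$, and otherwise let it be uniform on $\{v^{(1)},\dots,v^{(K)}\}$. Then
$$\mathbb E\,R_{\mathcal D}(h^*)=l_e(0)+d-qb<l_e(0),$$
whereas, for every label $y'$,
$$\mathbb E\big[l(y',h^*(x))\mid z(x)\big]\ge l_e(0)+d-\kappa qb>l(y',0).$$

Take $[0]$ as the marginal law of the pool. Mix both this law and the law of $h^*(x)$ with a small multiple of the uniform law on $\{0,v^{(1)},\dots,v^{(K)}\}$. The strict inequalities persist, and Lemma 10 applies. As before, the real run equals the ideal run with probability $1-o(1)$.

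The output $f$ of the ideal run depends only on the examples, the pool and the reduction's random bits. It is therefore independent of the labels of the unsampled points. At each such point its expected loss is $l_e(f(x))\ge l_e(0)$. Since $m=o(2^n)$, Hoeffding's inequality gives $R_{\mathcal D}(f)\ge l_e(0)-o(1)$ with probability $1-o(1)$. With the same probability, $R_{\mathcal D}(h^*)$ is below $l_e(0)$ by a positive constant. ∎
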